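# The Price of Simple Classifiers in Two-Class Ensembles – The Exact Exponent of the Width–Size Trade-Off for Decision Bireducts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of decision bireducts is correct if every training object is validly classified by more than half of its components. Its width is the largest number of attributes in a component. Its size is the number of components, counted with repetitions. We study how much size can be saved by allowing more width. Let a two-class decision table with $N$ objects have a correct ensemble of width at most $w$, let $k\ge w\ge1$, and put $\alpha=w/\lfloor (k+w)/2\rfloor$. We prove that the table has a correct ensemble of width at most $k$ and size $2^{O(\alpha^{-1}N^{\alpha}\log N)}$, regardless of the number of attributes. Its components and their multiplicities can be computed in polynomial time. For all fixed $w$ and $k$, we construct such tables that require size $2^{\Omega(N^{\alpha})}$, so the exponent $\alpha$ is exact. Both size bounds also hold for majority votes of decision trees, with depth in place of width.

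**Keywords:** Decision bireducts · Classifier ensembles · Majority voting · Decision model simplification · Polynomial threshold functions

## 1 Introduction

A vote of many classifiers can fit data that none of them fits alone, so the members of an ensemble can be much simpler than a stand-alone model. The complexity removed from the members may, however, return as their number. A theory of simple ensembles has to say at what rate one is exchanged for the other.

Ślęzak and Stawicki [15] formalized the search for simple ensembles by means of decision bireducts, a notion from the theory of rough sets [14]. Their criterion first minimizes the largest number of attributes in a component, which we call the *width*. Only afterwards does it count components. They stated that finding the simplest correct ensemble is NP-hard, and they called for further formulations and algorithms. Their criterion raises a question which hardness does not answer. How large can an ensemble of minimal width be, and how much smaller does it become if its components may be a little wider?

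For two decision classes, this is a question about the degree and weight of polynomial threshold functions. Classical determinant estimates [10] bound the size by $2^{O(N\log N)}$ for $N$ objects, and Håstad's functions [5] show that this is attained at width one. Trade-offs between degree and weight have been studied in terms of the number $n$ of variables [2, 7, 11–13]. In particular, for fixed $w\le k$, Beigel [2] (for $w=1$) and Podolskii [11] found functions of threshold degree $w$ that need weight $2^{\Omega(n^w)}$ in degree $k$. By Carathéodory's theorem, $O(n^k)$ objects witness this, which gives the lower bound $2^{\Omega(N^{w/k})}$. At the other end, the partial identification method of Wigderson and Yehudayoff [16] yields size $N^{O(\log N)}$ once the width is logarithmic in $N$. For fixed widths and arbitrarily many attributes, we know of no earlier upper bound of the form $2^{N^{c}}$ with $c<1$.

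In this paper we determine the exponent for all fixed $w\le k$. Among two-class tables that admit width $w$, the worst-case size needed at width $k$ is
$$2^{N^{\alpha+o(1)}},\qquad \alpha=\frac{w}{\lfloor (k+w)/2\rfloor}.$$
For example, tripling the width always reduces the exponent from $1$ to $1/2$. The upper bound is the main contribution. It rests on an inequality which relates the weights of a hard distribution of objects to the dimensions of spaces of classifiers. The lower bound builds on the ideas of [2, 11] and uses fewer objects whenever $k>w$.

Section 2 recalls decision bireducts. Section 3 describes correct ensembles in linear terms. Section 4 defines the trade-off and Sect. 5 states our results. Sections 6 and 7 prove the upper and the lower bound. Section 8 concludes the paper.

## 2 Decision Bireducts

Let $\mathbb A=(U,A\cup\{d\})$ be a decision table with $N=|U|\ge2$ objects, conditional attributes $A$ and decision $d$. All tables in this paper have two classes, so we assume $d:U\to\{-1,1\}$. Conditional attributes may have any number of values.

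**Definition 1** ([14, 15]). For $X\subseteq U$ and $B\subseteq A$, write $B\Rightarrow_X d$ if objects of $X$ that agree on $B$ have equal decisions. The pair $(X,B)$ is a *decision bireduct* if $B\Rightarrow_X d$, and this relation fails whenever $B$ is replaced by a proper subset or $X$ by a proper superset.

A *classifier on $B$* is a function $g:U\to\{-1,1\}$ that depends only on the values of the attributes in $B$. It has *width at most $k$* if $B$ can be chosen with $|B|\le k$. The two constant classifiers have width zero.

Every bireduct $(X,B)$ gives a classifier on $B$ that equals $d$ on $X$. Conversely, let $g$ be a classifier on $B$. Extend $\{u:g(u)=d(u)\}$ to a maximal set $X$ with $B\Rightarrow_X d$, and then shrink $B$ to a minimal set $B'$ with $B'\Rightarrow_X d$. Removing attributes cannot make $X$ extendable, so $(X,B')$ is a bireduct. It covers every object that $g$ classifies correctly. Both conversions take polynomial time.

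## 3 Bireduct Ensembles

**Definition 2.** An *ensemble* is a sequence of bireducts $(X_1,B_1),\dots,(X_m,B_m)$. It is *correct* if each $u\in U$ lies in more than $m/2$ of the sets $X_i$. Its *size* is $m$ and its *width* is $\max_i|B_i|$.

Correctness is defined as in [15], where components may also repeat. By Sect. 2, a correct ensemble of size $m$ and width at most $k$ exists if and only if there are classifiers $g_1,\dots,g_m$ of width at most $k$ with $d\cdot(g_1+\dots+g_m)>0$ on $U$.

Let $V_j\subseteq\mathbb R^U$ be the span of the classifiers of width at most $j$. Call a classifier *elementary* if it is the constant $1$, or if it equals $1$ exactly when one given attribute has one given value. Then $V_j$ is spanned by products of $j$ elementary classifiers. In particular, $V_i\cdot V_j\subseteq V_{i+j}$.

We fix a basis $\mathcal G_j$ of $V_j$ consisting of such products. Put $\mathcal G_0=\{1\}$. To get $\mathcal G_{j+1}$, multiply the members of $\mathcal G_j$ by all elementary classifiers and keep a maximal independent subset, as in the Buchberger–Möller algorithm [9]. For $j>|A|$ put $\mathcal G_j=\mathcal G_{|A|}$. Since $|\mathcal G_j|\le N$, all these bases are computed in polynomial time.

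**Proposition 1.** *A two-class table has a correct ensemble of width at most $w$ if and only if some $L\in V_w$ satisfies $dL>0$ on $U$. The least such $w$, if there is one, can be found in polynomial time.*

*Proof.* The sum of the votes of a correct ensemble is such an $L$. Conversely, perturb the coordinates of $L$ in the basis $\mathcal G_w$ to rational numbers and clear the denominators. Negate the classifiers whose coefficients are negative, and treat the resulting coefficients as multiplicities. The existence of $L$ is tested by linear programming. $\square$

This observation is close to the use of Boolean kernels [6]. We also need a standard fact about the growth of dimensions. We write $V_j|_Z$ for the space of restrictions of functions in $V_j$ to $Z$.

**Lemma 1.** *If $\emptyset\ne Z\subseteq U$ and $1\le a\le w$, then $\dim V_a|_Z\ge(\dim V_w|_Z)^{a/w}$.*

*Proof.* Order the $j$-tuples of elementary classifiers lexicographically. Call a tuple standard if its product on $Z$ is not in the span of the products of earlier $j$-tuples. There are exactly $\dim V_j|_Z$ standard $j$-tuples.

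Every subtuple of a standard tuple is standard. Otherwise, substituting its expansion would express the whole product through earlier tuples. Shearer's inequality [3] says that any set of $s$ tuples of length $w$ has a projection onto some $a$ coordinates with at least $s^{a/w}$ elements. Apply it to the standard $w$-tuples. $\square$

## 4 Ensemble Simplicity

The simplest ensemble in the sense of [15] has the least possible width. By Proposition 1, that width is easy to compute for two classes. We measure the cost of staying close to it as follows.

**Definition 3.** For $1\le w\le k$, let $\mathrm{size}(N,w,k)$ be the least $m$ with the following property. Every two-class table that has at most $N$ objects and a correct ensemble of width at most $w$ also has a correct ensemble of width at most $k$ and size at most $m$. Put
$$\alpha=\alpha(w,k)=\frac{w}{\lfloor (k+w)/2\rfloor}.$$

The first values of $\alpha$ are:

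| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $w=1$ | 1 | 1 | 1/2 | 1/2 | 1/3 | 1/3 | 1/4 |
| $w=2$ | – | 1 | 1 | 2/3 | 2/3 | 1/2 | 1/2 |
| $w=3$ | – | – | 1 | 1 | 3/4 | 3/4 | 3/5 |

## 5 Main Results

**Theorem 1.** *Let $1\le w\le k$ and $t=\lceil1/\alpha\rceil$. Suppose that a two-class table with $N\ge2$ objects has a correct ensemble of width at most $w$. Then it has a correct ensemble of width at most $k$ and size at most*
$$N^{80\,t\,N^{\alpha}}.$$
*Such an ensemble can be computed in polynomial time, as a list of at most $N+1$ bireducts with multiplicities written in binary.*

**Theorem 2.** *For all fixed $1\le w\le k$ there is $c>0$ such that, for all sufficiently large $N$, some two-class table with at most $N$ objects and binary attributes has the following properties. It has a correct ensemble of width at most $w$, and all its correct ensembles of width at most $k$ have size at least $2^{cN^{\alpha}}$.*

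For fixed $w$ and $k$ we therefore have
$$\Omega(N^{\alpha})\le\log \mathrm{size}(N,w,k)\le O(N^{\alpha}\log N).$$

The results are not confined to bireducts.

**Corollary 1.** *Consider two-class samples of $N\ge2$ objects.*

1. *Suppose that a weighted majority vote of arbitrary $\pm1$-valued base classifiers is correct on the sample, with no ties. Then, for every integer $t\ge1$, so is an unweighted vote of at most $N^{80tN^{1/t}}$ classifiers. Each of them is, up to sign, a product of at most $2t-1$ base classifiers.*
2. *The size bounds of Theorems 1 and 2 hold for unweighted majority votes of binary decision trees, with depth in place of width. In the lower bound, each test reads one binary attribute.*

*Proof.* For the first claim, treat the base classifiers as attributes and take $w=1$ and $k=2t-1$. The proof of Theorem 1 uses only signed products of elementary classifiers.

For the second claim, treat the tests as binary attributes. A tree of depth $w$ belongs to $V_w$, and a classifier of width $k$ is a tree of depth $k$. This gives the upper bound. The proof of Theorem 2 needs only that each voter is a polynomial of degree at most $k$ with values $\pm1$ on the Boolean cube. Trees of depth $k$ have this property. $\square$

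Let us explain where $\alpha$ comes from. If $L\in V_w$ has the sign of $d$ and $q\in V_a$, then $Lq^2=(Lq)\cdot q$ never has the wrong sign, and it lies in $V_{2a+w}$. The coefficients of $L$ may be huge. However, a space spanned by small integer vectors has few badly conditioned directions. If $\dim V_a$ is a noticeable fraction of $\dim V_{a+w}$, the functions $Lq$ cannot all lie in those directions. The same ratio of dimensions appears in Siegel's lemma. Thus a hard table forces rapid growth of dimensions up to the degree $\lfloor(k+w)/2\rfloor$, while no dimension can exceed $N$.

## 6 Proof of the Upper Bound

Fix $L\in V_w$ with $dL>0$. We choose voters from the pool
$$\mathcal P=\{\pm gg':\ g\in\mathcal G_{a+w},\ g'\in\mathcal G_a,\ a\ge0,\ 2a+w\le k\}.$$
It consists of polynomially many classifiers of width at most $k$.

Let $\gamma$ be the largest value of $\min_u d(u)f(u)$ over convex combinations $f$ of members of $\mathcal P$. A positive multiple of $L$ is such a combination, so $\gamma>0$. As usual in boosting [4], the minimax theorem gives a probability distribution $\mu$ on $U$ with
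$$\Big|\sum_{u\in U}\mu(u)d(u)g(u)\Big|\le\gamma\qquad\text{for all }g\in\mathcal P. \tag{1}$$
For $\tau>0$ define
$$Z_\tau=\{u:\mu(u)\ge\tau\},\qquad r_j(\tau)=\dim V_j|_{Z_\tau}.$$

**Lemma 2.** *If $a\ge 0$, $2a+w\le k$ and $\sigma\ge\gamma$, then*
$$\int_\sigma^\infty r_a(\tau)\,\frac{d\tau}{\tau}\le 76\ln N\cdot r_{a+w}(\sigma).$$

*Proof.* We may assume that $Z_\sigma\neq\emptyset$. Write $r=r_{a+w}$ and $h=r(\sigma)$. Choose $h$ members of $\mathcal G_{a+w}$ that form a basis on $Z_\sigma$, and let $v_u\in\{-1,1\}^h$ be the vector of their values at $u$. Let $v'_u$ be the vector of the values of all members of $\mathcal G_a$ at $u$. Norms of vectors are Euclidean.

Omitting the objects outside $Z_\sigma$ changes the sum in (1) by at most $N\sigma$. The vectors $v_u$ and $v'_u$ have at most $N$ coordinates. Hence, for $p(u)=\langle c,v_u\rangle$ and $q(u)=\langle c',v'_u\rangle$,
$$\Big|\sum_{Z_\sigma}\mu\,d\,p\,q\Big|\le 2N^2\sigma\,\|c\|\,\|c'\|. \tag{2}$$

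*Step 1: a bound on the total defect.* For $\tau\ge\sigma$ put
$$G(\tau)=\frac{\sigma}{\tau}I+\sum_{u\in Z_\sigma}\min\Big(1,\frac{\mu(u)}{\tau}\Big)v_uv_u^{\top},\qquad H(\tau)=\sum_{u\in Z_\tau}v_uv_u^{\top},$$
and let $\lambda(\tau)=\operatorname{tr}(G(\tau)^{-1}H(\tau))$. The eigenvalues of $G^{-1}H$ lie in $[0,1]$, and exactly $r(\tau)$ of them are nonzero. Thus $\lambda\le r$. Except at finitely many points we have $\tau G'(\tau)=H(\tau)-G(\tau)$, and so
$$\tau\,(\ln\det G)'(\tau)=\lambda(\tau)-h.$$

Choose a basis $\{v_u:u\in J\}$ of $\mathbb R^h$ greedily, scanning $Z_\sigma$ in order of nonincreasing $\mu$. Then $|J\cap Z_\tau|=r(\tau)$ for every $\tau\ge\sigma$. Put
$$\Pi(\tau)=\prod_{u\in J}\min(1,\mu(u)/\tau).$$
We have $\Pi(\sigma)=1$ and, almost everywhere, $\tau(\ln\Pi)'(\tau)=r(\tau)-h$. The chosen basis has a nonzero integer determinant, so $\det G(\tau)\ge\Pi(\tau)$. Hadamard's inequality gives $\det G(\sigma)\le(N+1)^h$. Subtracting the two derivatives and integrating, we obtain
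$$\int_\sigma^\infty(r(\tau)-\lambda(\tau))\,\frac{d\tau}{\tau}\le h\ln(N+1).$$

Let $K=N^{17}$ and define the *defect* $\delta(\tau)=r(\tau)-\lambda(K\tau)$. It is the sum of the nonnegative terms $r(\tau)-r(K\tau)$ and $r(K\tau)-\lambda(K\tau)$. Therefore
$$\int_\sigma^\infty\delta(\tau)\,\frac{d\tau}{\tau}\le h\ln K+h\ln(N+1)\le19\,h\ln N. \tag{3}$$
It remains to prove that $r_a(\tau)\le4\delta(\tau)$ for each $\tau\ge\sigma$. Fix such a $\tau$ with $Z_\tau\ne\emptyset$, and put $\theta=K\tau$.

*Step 2: correlations are small on a large subspace.* Let $S\subseteq\mathbb R^h$ be spanned by the eigenvectors of $G(\theta)^{-1}H(\theta)$ with eigenvalues at least $1/2$. Then
$$\dim S\ge2\lambda(\theta)-r(\theta)\ge r(\tau)-2\delta(\tau).$$
For $c\in S$ write $p(u)=\langle c,v_u\rangle$ and $P=(\sum_{Z_\theta}p^2)^{1/2}$. The inequality $c^\top(G(\theta)-H(\theta))c\le c^\top H(\theta)c$ reads
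$$\sigma\|c\|^2+\sum_{Z_\sigma\setminus Z_\theta}\mu\,p^2\le\theta P^2. \tag{4}$$
In particular, the map $c\mapsto p|_{Z_\tau}$ is injective on $S$. Its image $S'$ has codimension at most $2\delta(\tau)$ in $V_{a+w}|_{Z_\tau}$.

Let $q(u)=\langle c',v'_u\rangle$ with $\|c'\|=1$. Then $|q|\le\sqrt N$, so $\sum_{Z_\sigma\setminus Z_\tau}\mu q^2\le N^2\tau$. By (2), (4) and the Cauchy–Schwarz inequality, every $p\in S'$ satisfies
$$\Big|\sum_{Z_\tau}\mu\,d\,p\,q\Big|\le2N^2\sqrt{\sigma\theta}\,P+N\sqrt{\tau\theta}\,P\le3N^2\sqrt{\tau\theta}\,P. \tag{5}$$

*Step 3: a correlation matrix with determinant at least one.* Put $\omega=\mu\,d\,L$, which is positive on $Z_\tau$, and let $\rho=r_a(\tau)$. Scan $Z_\tau$ in order of nonincreasing $\omega$, and greedily select objects $u_1,\dots,u_\rho$ whose vectors $v'_{u_i}$ are independent. Let $c'_1,\dots,c'_\rho$ be the Gram–Schmidt orthonormalization of these vectors. Put $q_i(u)=\langle c'_i,v'_u\rangle$.

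The function $q_i$ vanishes on all objects scanned before $u_i$. Consequently,
$$u\in Z_\tau\ \text{ and }\ q_i(u)\ne0\quad\text{imply}\quad\omega(u)\le\omega(u_i). \tag{6}$$
Moreover, $\det(q_i(u_j))^2$ is the Gram determinant of the independent integer vectors $v'_{u_j}$. Hence it is at least $1$.

Define $p_i=Lq_i/\omega(u_i)\in V_{a+w}$, and consider the $\rho\times\rho$ matrix
$$F_{ij}=\sum_{Z_\tau}\mu\,d\,p_i\,q_j=\sum_{u\in Z_\tau}\frac{\omega(u)}{\omega(u_i)}\,q_i(u)q_j(u).$$
In the Cauchy–Binet expansion of $\det F$, all terms are nonnegative. The term belonging to $\{u_1,\dots,u_\rho\}$ is $\det(q_i(u_j))^2$. Thus $\det F\ge1$. By (6), $|F_{ij}|\le N^2$, so every singular value of $F$ is at most $N^3$.

*Step 4: comparison.* The vectors $x\in\mathbb R^\rho$ for which $p=\sum_ix_ip_i$ restricts to a member of $S'$ form a subspace of codimension $e\le2\delta(\tau)$. Take a unit vector $x$ in this subspace. By (6), $|p_i|\le\sqrt N/\theta$ on $Z_\theta$, and so $P\le N^{3/2}/\theta$. For every unit vector $x'$, inequality (5) with $q=\sum_jx'_jq_j$ gives
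$$|x^\top Fx'|\le3N^{7/2}K^{-1/2}=3N^{-5}\le N^{-3}.$$
Hence at least $\rho-e$ singular values of $F$ are at most $N^{-3}$. It follows that
$$1\le\det F\le N^{3e}N^{-3(\rho-e)}.$$
Therefore $\rho\le2e\le4\delta(\tau)$. Together with (3), this proves the lemma. $\square$

*Proof of Theorem 1.* We first show that
$$1/\gamma\le N^{1+76tN^\alpha}. \tag{7}$$
We may assume that $\Lambda=\ln(1/(N\gamma))$ is positive. Put $s=\lfloor(k+w)/2\rfloor$ and $D=76\ln N$, so that $t=\lceil s/w\rceil$. For $0\le z\le\Lambda$ let $R_j(z)=r_j(e^{-z}/N)$. Some object has $\mu(u)\ge1/N$, so $R_0(z)=1$. Lemma 2 gives
$$R_j(z)\ge\frac1D\int_0^zR_{j-w}(x)\,dx\qquad(w\le j\le s). \tag{8}$$

We claim that $R_j(z)\ge(z/(tD))^{j/w}$ for $1\le j\le s$. For $j=w$ this follows from (8). For $j<w$ it then follows from Lemma 1. For $j>w$, induction and (8) give
$$R_j(z)\ge\frac1D\int_0^z\Big(\frac{x}{tD}\Big)^{j/w-1}dx=\frac{tw}{j}\Big(\frac{z}{tD}\Big)^{j/w}\ge\Big(\frac{z}{tD}\Big)^{j/w}.$$
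Since $R_s(\Lambda)\le N$, we get $\Lambda\le tDN^{\alpha}$. This is (7).

By linear programming, find a convex combination $\sum_g\pi_gg$ of members of $\mathcal P$ that attains $\gamma$ and has at most $N+1$ nonzero coefficients. Let $m=\lceil(N+2)/\gamma\rceil$, and give $g$ the multiplicity $\lfloor m\pi_g\rfloor$. At every object, the sum of votes multiplied by $d$ is at least $m\gamma-(N+1)>0$. By (7), the number of votes is at most
$$m\le N^{4+76tN^\alpha}\le N^{80tN^\alpha}.$$
Finally, convert the classifiers to bireducts as in Sect. 2. $\square$

## 7 Proof of the Lower Bound

In this section $w$ and $k$ are fixed, and all implied constants may depend on them. We force the sum of votes to double $\Omega(n^w)$ times, using only $O(n^{\lfloor(k+w)/2\rfloor})$ objects. The doubling mechanism adapts Beigel's argument [2]. The idea of reusing variables in $w$ nested layers is due to Podolskii [11]. Our version compares averages over uniformly random bits, which lets us replace most of these bits by a small sample space.

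**Lemma 3.** *There are an integer $b$, an integer linear form $\xi$ on $\{0,1\}^b$ that vanishes only at $0$, and a function $\psi:\{0,1\}^b\to[-1,1]$ with $\operatorname{sign}\psi=\operatorname{sign}\xi$ and $\mathbb E\psi=0$, such that*
$$\mathbb E[\psi\varphi]\ge2|\varphi(0)|$$
*for every polynomial $\varphi$ of degree at most $k$ with $\xi\varphi\ge0$ on $\{0,1\}^b$. Expectations are over the uniform distribution.*

*Proof.* Put $J=2^{k+1}+1$ and $g=kJ$. Split $b=\ell g$ bits into $\ell\ge2$ segments $z^{(1)},\dots,z^{(\ell)}$ of length $g$. Let
$$\xi(z)=\sum_{i=1}^{\ell}(-(g+1))^i\,|z^{(i)}|,$$
where $|\cdot|$ counts ones. If the last nonzero segment of $z$ has index $i$, then $\xi(z)$ has sign $(-1)^i$.

Suppose that $z$ is supported on the segments before $i$ and that $(-1)^i\varphi(z)<0$. Let $Q(j)$ be the average of $(-1)^i\varphi$ over all ways of adding $j$ ones to $z$ in segment $i$. By symmetrization [8], $Q$ is a polynomial of degree at most $k$. We have $Q(0)=-|\varphi(z)|$ and $Q(j)\ge0$ for $j=1,\dots,g$.

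Express $Q(0)$ by Lagrange interpolation at the nodes $1,J,2J,\dots,kJ$. The coefficient of $Q(1)$ is positive. The coefficient of $Q(jJ)$ has absolute value $\binom kj/(jJ-1)$, and these absolute values sum to at most $1/2$. So some extension $z'$ of $z$ satisfies $(-1)^i\varphi(z')\ge2|\varphi(z)|$.

If $\varphi(0)\ne0$, we can start this process at $z=0$ with $i=1$ or $i=2$, and iterate it. Hence $\max|\varphi|\ge2^{\ell-1}|\varphi(0)|$. There are at most $(b+1)^k$ nonzero Fourier coefficients of $\varphi$, each of absolute value at most $\mathbb E|\varphi|$. Thus
$$\mathbb E|\varphi|\ge2^{\ell-1}(b+1)^{-k}|\varphi(0)|.$$

Let $\pi_+$ and $\pi_-$ be the probabilities that $\xi$ is positive and negative, respectively. Both are at least $2^{-g-1}$. Put $\psi=\pi_-$ where $\xi>0$, $\psi=-\pi_+$ where $\xi<0$, and $\psi(0)=0$. Then $\mathbb E\psi=0$ and
$$\mathbb E[\psi\varphi]\ge2^{-g-1}\big(2^{\ell-1}(\ell g+1)^{-k}-1\big)|\varphi(0)|.$$
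A sufficiently large $\ell$ completes the proof. $\square$

*Proof of Theorem 2.* Let $n$ be a large integer.

*Attributes.* We arrange $O(n)$ binary attributes as follows.

- A *block* consists of $b$ attributes.
- A *unit* consists of an *opening* block, one *selector* block for each nonempty set $S\subseteq\{1,\dots,k+1\}$, and a *closing* block, in this order.
- A *sector* is a sequence of $n$ units.
- A *layer* is a sequence of $k+1$ sectors. There are $w$ layers.

*Decision.* Build an ordered tree whose non-root nodes are labeled by blocks. The children of the root are labeled by all blocks of layer $1$, in order. A node labeled by a selector for $S$ in a layer $j<w$ has children labeled by all blocks of the sectors $S$ of layer $j+1$, in order. All other nodes are leaves. There are $O(n^j)$ nodes at depth $j$.

Identify a node with the set $T$ of blocks on its path from the root, so that $|T|$ is its depth. Number the nodes in preorder, and define
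$$L(x)=\sum_T W^{\operatorname{number}(T)}\prod_{E\in T}\xi(x_E).$$
Here $x_E$ is the content of block $E$. We choose the integer $W$ so large that the last nonzero term always determines the sign. The root contributes a nonzero constant, so $L$ never vanishes. Put $d=\operatorname{sign}L$. Since $L$ has degree $w$, every table with this decision has a correct ensemble of width at most $w$, by Proposition 1.

*States and steps.* A *state* is a set $\Omega$ of blocks, called *active*. Its *current node* $T(\Omega)$ is the last node, in preorder, all of whose blocks are active. Consider activating one more block $E$, which changes $\Omega$ to $\Omega'$. We call this

- a *growth step* if $E\in T(\Omega')$ and $T(\Omega')\setminus\{E\}\subseteq T(\Omega)$;
- a *filling step* if $T(\Omega')=T(\Omega)$.

We now describe a walk through the states. Initially layer $1$ is inactive and all other layers are active. The walk is the procedure $\mathrm{Visit}(\text{root})$, defined recursively.

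When $\mathrm{Visit}(T)$ is called for an inner node at depth $j-1$, that node is current. The labels of its children are inactive, and all other blocks of layers $j,\dots,w$ are active. If $j=w$, the procedure activates the labels of the children in order. If $j<w$, it processes the units that label the children in order, doing the following for each of them.

1. Activate the opening block.
2. *Reset:* choose a nonempty set $S$ and deactivate the sectors $S$ of layer $j+1$.
3. Activate the selector $E$ for $S$, and call $\mathrm{Visit}(T\cup\{E\})$.
4. Activate the closing block.
5. Activate the remaining selectors of the unit, in order.

On return, all blocks of layers $j,\dots,w$ are active, and earlier layers are unchanged.

Consider an activation of a block $E$ in items 1, 3 or 4, or in layer $w$. Just after it, the children of the node $T\cup\{E\}$ have inactive labels. So do all later siblings of this node and of its ancestors. Hence $T\cup\{E\}$ becomes the current node. The previous current node was $T$ or a descendant of $T$, so this is a growth step. The selectors in item 5 precede the closing block, so activating them gives filling steps. A reset does not change the current node.

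Call a state or a step *possible* if it occurs for some choices of the sets $S$. A possible state is determined by its current node up to $O(1)$ alternatives. Indeed, let that node have depth $j$. The node determines the active blocks of layers $1,\dots,j$, except within the $j$ units on its path. The inactive blocks of layer $j+1$, if any, form a union of sectors. All deeper layers are active.

Each possible state is entered and left by $O(1)$ possible activations. Therefore the number of possible steps with
$$\min(|T(\Omega)|,|T(\Omega')|)=j$$
is $O(n^j)$. We call $j$ the *depth* of such a step.

*Objects.* We use the following construction from [1]. For fixed $s$, there is a list of $O(\nu^{\lfloor s/2\rfloor})$ vectors in $\{0,1\}^{\nu}$ such that, for a uniformly random member of the list, any $s$ coordinates are independent uniform bits.

For each possible step of depth $j$ that activates $E$ in the state $\Omega$, include in the table all vectors of the following form.

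- The blocks of $T(\Omega)\cup\{E\}$ have arbitrary contents.
- The other blocks of $\Omega$ jointly contain a member of the above list, taken with $s=k-j$.
- All remaining blocks are zero.

The total number of objects is at most
$$\sum_{j=0}^wO\big(n^{j+\lfloor(k-j)/2\rfloor}\big)=O\big(n^{\lfloor(k+w)/2\rfloor}\big). \tag{9}$$

*The effect of one step.* Take a correct ensemble of width at most $k$ and size $m$. Extend its classifiers to the whole cube, keeping their attribute sets, and let $p$ be their sum. Then $p$ has degree at most $k$, $|p|\le m$ everywhere, and $dp\ge1$ on the table. Define
$$M(\Omega)=\mathbb E\Big[p(x)\prod_{E\in T(\Omega)}\psi(x_E)\Big],$$
where active blocks are uniformly random and the others are zero. Clearly $|M(\Omega)|\le m$.

For a possible step of depth $j$, both $M(\Omega)$ and $M(\Omega')$ can be computed from the objects of that step alone. To see this, expand $p$ into multilinear monomials. Since $\mathbb E\psi=0$, a monomial contributes only if it has a variable in every block of the relevant current node. It then has at most $k-j$ variables in the blocks supplied by the list. So replacing uniform bits by the list changes neither expectation.

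On the objects of the step, if all blocks of $T(\Omega')$ are nonzero, then $d$ is the product of the signs of $\xi$ on these blocks. This has two consequences.

For a growth step, put $T^-=T(\Omega')\setminus\{E\}$ and fix the contents of all blocks except $E$. Apply Lemma 3 to $p(x)\prod_{E'\in T^-}\psi(x_{E'})$ as a polynomial in $x_E$. Since $T^-\subseteq T(\Omega)$ and $|\psi|\le1$, averaging gives
$$M(\Omega')\ge2|M(\Omega)|. \tag{10}$$

For a filling step, the averaged expression is nonnegative on the objects of the step, and $x_E=0$ has probability $2^{-b}$. Hence
$$M(\Omega')\ge2^{-b}|M(\Omega)|. \tag{11}$$

Finally consider a reset, and let $\Omega_S$ be the state obtained by deactivating the sectors $S$. The current node is the same for all $S$, and it has no block in the layer being reset. Every monomial of $p$ misses one of the $k+1$ sectors of that layer. Therefore
$$\sum_{S\subseteq\{1,\dots,k+1\}}(-1)^{|S|}M(\Omega_S)=0.$$
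So we can choose a nonempty $S$ with
$$|M(\Omega_S)|\ge2^{-k-1}|M(\Omega)|. \tag{12}$$

*The effect of the walk.* Follow the walk, making every reset according to (12). By (10), a call that works in layer $w$ multiplies $|M|$ by at least $\Gamma_w=2^n$.

In a layer $j<w$, each unit involves one reset, $O(1)$ steps and one recursive call. By (10)–(12), it multiplies $|M|$ by at least $c_0\Gamma_{j+1}$, for a constant $c_0>0$. A call processes at least $n$ units. So, for large $n$, it multiplies $|M|$ by at least $\Gamma_j=(c_0\Gamma_{j+1})^n$. Thus $\Gamma_1=2^{\Omega(n^w)}$.

Omitting the very first step loses only a constant factor in this estimate. After that step we have $M\ge\mathbb E|\psi|=\Omega(1)$, because $dp\ge1$ on the table. At the end of the walk we therefore have $m\ge|M|\ge2^{\Omega(n^w)}$.

By (9), we may take $n=\Theta(N^{1/\lfloor(k+w)/2\rfloor})$ and still have at most $N$ objects. Then $n^w=\Theta(N^\alpha)$. $\square$

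## 8 Conclusions

We determined the exponent that governs the exchange between the width and the size of correct two-class ensembles, for all fixed widths. At the minimal width, the size may have to be exponential in the number of objects. Multiplying the width by $2t-1$ always brings the logarithm of the size down to $O(tN^{1/t}\log N)$. A polynomial-time algorithm achieves this, and for fixed widths the exponent $1/t$ cannot be improved.

Three questions remain open. Our bounds on the logarithm of the size differ by a factor of order $\log N$. The lower bound is proved only for fixed $w$ and $k$. Finally, the proofs use the symmetry between the two decisions, so they do not cover strict majority voting with three or more classes.

## References

1. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms **7**(4), 567–583 (1986)
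2. Beigel, R.: Perceptrons, PP, and the polynomial hierarchy. Comput. Complex. **4**, 339–349 (1994)
3. Chung, F.R.K., Graham, R.L., Frankl, P., Shearer, J.B.: Some intersection theorems for ordered sets and graphs. J. Comb. Theory Ser. A **43**(1), 23–37 (1986)
4. Freund, Y.: Boosting a weak learning algorithm by majority. Inf. Comput. **121**(2), 256–285 (1995)
5. Håstad, J.: On the size of weights for threshold gates. SIAM J. Discrete Math. **7**(3), 484–492 (1994)
6. Khardon, R., Roth, D., Servedio, R.A.: Efficiency versus convergence of Boolean kernels for on-line learning algorithms. J. Artif. Intell. Res. **24**, 341–356 (2005)
7. Klivans, A.R., Servedio, R.A.: Toward attribute efficient learning of decision lists and parities. J. Mach. Learn. Res. **7**, 587–602 (2006)
8. Minsky, M., Papert, S.: Perceptrons. MIT Press, Cambridge (1969)
9. Möller, H.M., Buchberger, B.: The construction of multivariate polynomials with preassigned zeros. In: EUROCAM 1982. LNCS, vol. 144, pp. 24–31. Springer (1982)
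10. Muroga, S., Toda, I., Takasu, S.: Theory of majority decision elements. J. Franklin Inst. **271**(5), 376–418 (1961)
11. Podolskii, V.V.: A uniform lower bound on weights of perceptrons. In: CSR 2008. LNCS, vol. 5010. Springer (2008)
12. Podolskii, V.V., Sherstov, A.A.: A small decrease in the degree of a polynomial with a given sign function can exponentially increase its weight and length. Math. Notes **87** (2010)
13. Servedio, R.A., Tan, L.-Y., Thaler, J.: Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In: COLT 2012 (2012)
14. Ślęzak, D., Janusz, A.: Ensembles of bireducts: towards robust classification and simple representation. In: FGIT 2011. LNCS, vol. 7105, pp. 64–77. Springer (2011)
15. Ślęzak, D., Stawicki, S.: The problem of finding the simplest classifier ensemble is NP-hard – a rough-set-inspired formulation based on decision bireducts. In: IJCRS 2020. LNCS. Springer (2020)
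16. Wigderson, A., Yehudayoff, A.: Population recovery and partial identification. Mach. Learn. **102**(1), 29–56 (2016)
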